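# The Limits of Safety under a Dynamic Concern for Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lanzani (2025) studies a myopic Bayesian whose concern for misspecification is proportional to the misfit of their models, measured by the average log-likelihood ratio. This agent nearly secures the maxmin payoff if the proportionality constant is tuned to the decision problem. I determine what can be secured without tuning. Let the concern and an entropic aversion to ambiguity across models be finite nondecreasing functions $\varphi$ and $\psi$ of the current misfit. The worst long-run shortfall from the maxmin payoff, over all problems with finitely many actions, is exactly $\int_0^\infty \mathrm{d}x/\min\{\varphi(x),\psi(x)\}$. Thus the two attitudes are perfect complements, and proportional adjustment is too slow. With payoffs in $[0,1]$, an ambiguity neutral rule can be $\varepsilon$-safe in all problems only if the concern becomes infinite once the misfit exceeds $\log\frac1{1-\varepsilon}$, and this threshold is sharp. Finally, for every proportionality constant there is an open set of two-model environments in which Lanzani's rule cycles forever between nearly the best and nearly the worst average payoff, while every constant concern is safe.

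## 1 Introduction

A Bayesian who relies on incorrect models can do worse, forever, than someone who ignores the data and takes the action with the best worst case. A natural remedy is to trust the models only as far as their record warrants. A central bank whose forecasts keep missing can shade its policy toward caution, and a lender who keeps being surprised by defaults can ask for more collateral. If this response is to be a trait of the decision maker, or the standing policy of an institution, it should not need to be redesigned whenever the menu of options changes.

Lanzani (2025) formalizes the remedy. His agent averages robust control evaluations over a posterior on structured models. The concern for misspecification depends on the average log-likelihood ratio $x$ of those models, which I call the *misfit*. His Theorem 1 shows that for every decision problem and $\varepsilon>0$, some rule $x/c$ has two properties. It is $\varepsilon$-*safe*, meaning that the long-run average payoff is at most $\varepsilon$ below the maxmin payoff. It is also *self-confirming*, meaning that it nearly earns a self-confirming equilibrium payoff when the models are nearly right. Rules that are asymptotically more lenient or more demanding can fail one of the two requirements. The constant $c$, however, depends on the problem.

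I ask how far this result can be improved when a single rule must serve in all problems. To locate the obstacles, I also allow aversion to ambiguity across structured models, which Lanzani leaves for future work. The concern for misspecification is $\varphi(x)$ and the entropic index of ambiguity aversion is $\psi(x)$, where both functions are finite and nondecreasing.

The first result is that the worst-case shortfall from the maxmin payoff equals
$$\int_0^\infty\frac{\mathrm{d}x}{\min\{\varphi(x),\psi(x)\}}.$$
Only the smaller attitude matters, so no amount of concern for misspecification compensates for ambiguity neutrality. Moreover, the integral diverges for the proportional rule, whatever the ambiguity attitude. Neither failure depends on large stakes. With payoffs in $[0,1]$, the worst-case shortfall in both cases is $1$. In contrast, $\varphi(x)=\psi(x)=3\max\{\sqrt x,x^2\}/\varepsilon$ is $\varepsilon$-safe and self-confirming in every problem.

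The second result gives the limit of what an ambiguity neutral agent can do when payoffs lie in $[0,1]$ and the concern may be infinite. If the concern is finite at misfit $x$, the agent can be made to lose arbitrarily close to $1-e^{-x}$ per period. A matching upper bound holds for any number of actions and models. Hence $\varepsilon$-safety in all problems requires maxmin behavior beyond the misfit $\log\frac1{1-\varepsilon}$, and any smaller positive cutoff can be made to work.

The third result shows that adjusting the concern can itself cause the loss. For every $c$, I construct an open set of environments with two structured models in which expected utility maximizers, agents with any constant concern, and all lenient and demanding types are safe and nearly optimal. Under the rule $x/c$, long quiet phases alternate with crashes that erase almost all accumulated payoff, and the action frequency almost surely diverges.

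### 1.1 Related Literature

**Safety** Safety as a requirement on learning rules goes back to Fudenberg and Levine (1995). The closest result is Theorem 1 of Lanzani (2025). My examples are consistent with it, because they vary the problem for a fixed rule.

**Decision Theory** The criterion below combines robust control (Hansen and Sargent, 2001) with smooth ambiguity aversion (Klibanoff et al., 2005). It is not new; see Hansen and Sargent (2007), Hansen and Miao (2018), and Cerreia-Vioglio et al. (2024). Hashidate (2026) discusses when its two layers collapse into one, and Formenti (2026) studies self-confirming equilibrium with both attitudes. Under correct specification, ambiguity fades for the actions that are played (Marinacci, 2002), and aversion to it can sustain learning traps (Battigalli et al., 2019). Here it instead protects long-run payoffs.

**Misspecified Learning** Berk (1966) observed that beliefs can oscillate between models that fit equally well, and Nyarko (1991) that actions can cycle. Esponda et al. (2021) show that the mean dynamics of action frequencies can cycle too. I use Berk's oscillation in Lemma 5, and an escape argument in the spirit of Fudenberg et al. (2021) in Claim 4.

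**Sequential Prediction** Barron (1998) shows that the Bayesian predictive distribution has good cumulative logarithmic loss even under misspecification. Grünwald and van Ommen (2017) emphasize that a model drawn from the posterior can do much worse. This gap is why ambiguity aversion matters here. Three further devices are adapted from online learning: the sequences that defeat following the leader (Cesa-Bianchi and Lugosi, 2006), the summation argument for adaptive learning rates (Auer et al., 2002), and the evaluation of today's choice with tomorrow's information (Kalai and Vempala, 2005).

## 2 Decision Criterion

### 2.1 Static Preferences

The agent has a finite action set $A$, a compact metric outcome space $Y$, and a continuous utility $u:A\times Y\to\mathbb R$. Action $a$ generates an outcome with law $p_a^*$, independently of the past. The prior $\mu$ has support $Q\subseteq\Delta(Y)^A$, the set of *structured models*, with the topology of weak convergence. Fit is assessed against a set $N(Q)$ of unstructured alternatives. I call these objects an *environment* if they satisfy the following conditions, which are implied by Lanzani's Assumptions 1 and 2.

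**Assumption 1.** (i) $Q\cup\{p^*\}\subseteq N(Q)$. (ii) For each $a$, every $p\in N(Q)$ has a continuous density $\tilde p_a=\mathrm dp_a/\mathrm dp_a^*$, and these densities form a compact set in the supremum norm. (iii) The densities $\tilde q_a$, $q\in Q$, are uniformly bounded away from zero on $\operatorname{supp}p_a^*$.

All my examples have finite $Y$ and $Q$ and full-support distributions. They satisfy Lanzani's assumptions and work for every admissible $N(Q)$, including $\Delta(Y)^A$.

Let $R$ denote relative entropy. For a bounded random variable $Z$, a probability $P$, and $\theta\in(0,\infty)$, let
$$\mathrm{CE}_\theta(Z;P)=-\frac1\theta\log\mathbb E_P\big[e^{-\theta Z}\big]=\min_{P'}\Big\{\mathbb E_{P'}[Z]+\frac{R(P'\|P)}\theta\Big\}.\tag{1}$$
The second equality is Proposition 1.4.2 in Dupuis and Ellis (1997). Let $\mathrm{CE}_0$ be the mean and $\mathrm{CE}_\infty$ the essential infimum. An agent with belief $\nu$ evaluates action $a$ by
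$$V_{\lambda,\xi}(a,\nu)=\mathrm{CE}_\xi\big(v_\lambda(a,\cdot);\nu\big),\qquad v_\lambda(a,q)=\mathrm{CE}_\lambda\big(u(a,\cdot);q_a\big).$$
Here $\lambda$ is the concern for misspecification and $\xi$ is ambiguity aversion. Lanzani's average robust control criterion is the case $\xi=0$. With equal parameters, the criterion is robust control around the predictive distribution $q^\nu=\int q\,\mathrm d\nu(q)$:
$$V_{\theta,\theta}(a,\nu)=v_\theta(a,q^\nu).\tag{2}$$

### 2.2 Adjustment to the Evidence

Let $\mu_t$ be the Bayesian posterior after the history $h_t=(a_i,y_i)_{i\le t}$. The *misfit* is
$$x_t=\frac{\mathrm{LLR}_t}{t},\qquad \mathrm{LLR}_t=\log\frac{\max_{p\in N(Q)}\prod_{i\le t}\tilde p_{a_i}(y_i)}{\max_{q\in Q}\prod_{i\le t}\tilde q_{a_i}(y_i)}\ge0,$$
with $x_0=\mathrm{LLR}_0=0$.

**Definition 1.** A *rule* is a pair $(\varphi,\psi)$ of nondecreasing functions from $\mathbb R_+$ to $\mathbb R_+$. A policy is *optimal* if $a_{t+1}$ always maximizes $V_{\varphi(x_t),\psi(x_t)}(\cdot,\mu_t)$.

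Lanzani's *statistically sophisticated* type has $\varphi(x)=x/c$ and $\psi=0$. He also considers ambiguity neutral agents whose concern $\lambda_t$ is a general function of the history. Such an agent is *lenient* if $\lambda_t/x_t\to0$ and *demanding* if $x_t/\lambda_t\to0$.

## 3 Long-run Payoffs

### 3.1 The Exact Guarantee

Let $s=\max_a\min_yu(a,y)$ be the maxmin payoff, and let $\bar U_T=\frac1T\sum_{t\le T}u(a_t,y_t)$.

**Definition 2.** A rule is $\varepsilon$-*safe* in an environment if $\liminf_T\bar U_T\ge s-\varepsilon$ almost surely under every optimal policy. Its *worst-case shortfall* $\varepsilon^*(\varphi,\psi)\in[0,\infty]$ is the infimum of the $\varepsilon\ge0$ for which it is $\varepsilon$-safe in every environment. The same infimum for environments with payoffs in $[0,1]$ is $\varepsilon_1^*(\varphi,\psi)$.

I use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 1.** *For every rule,*
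$$\varepsilon^*(\varphi,\psi)=\int_0^\infty\frac{\mathrm dx}{\min\{\varphi(x),\psi(x)\}}.$$

The intuition is that losses consume statistical credibility. A bet that really loses $\ell$ can look acceptable to an agent with caution $\theta$ only if it is misspecified by about $\theta\ell$. Each unit of loss therefore raises the log-likelihood ratio by at least $\theta$, and raising the misfit from $x$ to $x+\mathrm dx$ can cost $\mathrm dx/\theta(x)$ in average payoff. The lower bound offers a *ladder* of increasingly overconfident bets. After a quiet phase has lowered the misfit, the agent climbs the ladder and pays this cost at every level. The overconfidence can be placed within a model or in the posterior over models, so only the weaker attitude counts.

The exact constant is approached with large stakes. With normalized payoffs there is a dichotomy.

**Theorem 2.** *Let $\theta=\min\{\varphi,\psi\}$.*

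1. *If $\int_z^\infty\mathrm dx/\theta(x)=\infty$ for every $z>0$, then $\varepsilon_1^*(\varphi/c,\psi/c)=1$ for every $c>0$.*
2. *If $\theta>0$ on $(0,\infty)$ and $\int_1^\infty\mathrm dx/\theta(x)<\infty$, then $\lim_{c\downarrow0}\varepsilon_1^*(\varphi/c,\psi/c)=0$.*

Part 1 covers every ambiguity neutral rule and every rule with a proportional concern. In particular, the quantifiers over $c$ and over problems in Lanzani's Theorem 1 cannot be exchanged for any $\varepsilon<1$. Proportional growth misses only narrowly, since $\varphi(x)=\psi(x)=x\log^2(2+x)$ falls under part 2.

Uniform safety is compatible with Lanzani's second requirement. Following him, call $a$ an $\varepsilon$-self-confirming action if it is an expected utility $\varepsilon$-best reply to some belief on $\{q\in Q:R(p_a^*\|q_a)\le\varepsilon\}$. Let $G_\varepsilon(p^*)$ be the lowest objective expected payoff of such an action. A rule is *self-confirming* if for every $\varepsilon>0$ and $(u,A,Y)$ there is $\delta>0$ such that, under every optimal policy,
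$$\min_{q\in Q}\max_aR(p_a^*\|q_a)<\delta\implies\liminf_T\bar U_T\ge G_\varepsilon(p^*)-\varepsilon\quad\text{a.s.}$$

**Proposition 1.** *If $\varphi(x)\to0$ and $\psi(x)\to0$ as $x\downarrow0$, the rule is self-confirming.*

Thus the single rule $\varphi(x)=\psi(x)=3\max\{\sqrt x,x^2\}/\varepsilon$ is self-confirming and $\varepsilon$-safe in every environment.

### 3.2 Ambiguity Neutral Agents

The next example shows why a large concern does not replace ambiguity aversion.

**Example 1 (Carousel).** Fix $r>0$ and an integer $k\ge2$, and let $\rho=1/(1+e^{kr})$. There are $k$ bets, each of which truly wins with probability $\rho$. Hypothesis $j\in\{1,\dots,k\}$ says that bet $j$ wins with probability $1-\rho$, and is correct about the other bets. Its prior weight is proportional to $e^{-jr}$.

Let $n_j$ be the number of losses minus the number of wins on bet $j$. The likelihood of hypothesis $j$ relative to the truth is $e^{-krn_j}$, so its posterior is proportional to $e^{-r(j+kn_j)}$. The integers $j+kn_j$ are distinct, and $\sum_{i\ge0}e^{-ri}=1/(1-e^{-r})$. Also, $k\min_jn_j\le\sum_jn_j$. Hence, after every history:

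- **(C1)** Some hypothesis has posterior probability at least $1-e^{-r}$.
- **(C2)** If $N$ bets have been placed, some hypothesis has likelihood at least $e^{-rN}$ relative to the truth.

By (C2), the misfit is asymptotically at most $r$, whatever $k$ is. For large $k$, the hypothesis in (C1) is so sure of its bet that the robust control adjustment hardly affects it. If a win pays $1$ and a loss pays $0$, an ambiguity neutral agent therefore always sees a bet worth at least about $1-e^{-r}$. When that bet fails, another hypothesis takes the lead. ▲

The only defense is an infinite concern. In this subsection I therefore allow $\varphi$ to take the value $\infty$, at which each action is evaluated by its worst possible payoff. Proposition 1 and its proof still apply. Let $\bar x=\inf\{x:\varphi(x)=\infty\}$, with $\inf\emptyset=\infty$.

**Theorem 3.** *Let $\varphi:\mathbb R_+\to[0,\infty]$ be nondecreasing. Then $\varepsilon_1^*(\varphi,0)\ge1-e^{-\bar x}$. If $\varphi$ is continuous, then also*
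$$\varepsilon_1^*(\varphi,0)\le1-e^{-\bar x}+\int_0^{\bar x}\frac{\mathrm dx}{\varphi(x)}.$$

**Corollary 1.** *Let $\varepsilon\in(0,1)$. If $\varepsilon_1^*(\varphi,0)\le\varepsilon$, then $\bar x\le\log\frac1{1-\varepsilon}$. Conversely, for each $\bar x\in(0,\log\frac1{1-\varepsilon})$ there is a self-confirming rule with cutoff $\bar x$ and $\varepsilon_1^*(\varphi,0)<\varepsilon$.*

For the converse, take $\varphi(x)=\sqrt x/(c(\bar x-x))$ below $\bar x$, with $c$ small. The threshold has a direct reading. The agent must give up the structured models once their likelihood per observation falls below $1-\varepsilon$ times that of the best alternative.

**Remark 1 (Equilibrium payoffs).** These losses do not appear in Lanzani's equilibrium concept. A *mixed $c$-robust equilibrium* is an $\alpha\in\Delta(A)$ whose support maximizes $V_{\lambda,0}(\cdot,\nu)$. The belief $\nu$ is concentrated on the minimizers of $\sum_a\alpha(a)R(p_a^*\|q_a)$, and $c\lambda$ is the minimum. Averaging (1) over $\alpha$ and $\nu$ shows that its objective payoff is at least $s-c$. (If $\lambda=0$, the minimizers are correct on the support of $\alpha$, and the payoff is at least $s$.)

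The carousel also shows that Lanzani's Theorem 3, which states that limit frequencies are such equilibria, needs a qualification. Add a sure payoff $s\in(0,1-e^{-r})$, let $\varphi(x)=x/c$, and take $k$ large. As in the proof of Theorem 3 below, the agent eventually always bets, and chooses bet $j$ only when $n_j$ is minimal. Up to $o(t)$, $n_j$ is $1-2\rho$ times the number of plays of $j$, so the frequency converges to the uniform distribution on the bets. But under any single belief, some bet is worth at most $1/k+\rho<s$. The supporting belief must therefore be allowed to vary with the action, as in Esponda et al. (2021). ▲

## 4 Cycles

The lower bounds above use many models, specially chosen priors, and exact ties in fit. For the statistically sophisticated type, none of these is needed. Moreover, the loss can occur where all of Lanzani's other types do well.

**Theorem 4.** *Let the agent be ambiguity neutral, and fix $c>0$ and $\varepsilon\in(0,1/2)$. There are a finite problem $(u,A,Y)$, with payoffs in $[0,1]$ and $s\ge1-\varepsilon$, and a nonempty open set of triples $(p^*,q^+,q^-)$ with the following property. For every prior with support $\{q^+,q^-\}$ and every optimal policy, almost surely:*

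1. *If $\lambda_t=x_t/c$, then $\liminf_T\bar U_T\le\varepsilon$, $\limsup_T\bar U_T\ge1-\varepsilon$, and the action frequency does not converge.*
2. *If the concern is constant, lenient, or demanding, then $\liminf_T\bar U_T\ge s$.*

The cycle runs as follows. While the agent believes the pessimistic model $q^-$, they take the sure payoff, and the misfit decays. A low concern then leads them to a harmless risky action, whose outcomes favor the optimistic model $q^+$ but raise the misfit. As the concern grows, they move to bets that $q^+$ regards as ever closer to riskless, and that in fact almost always lose. By the time they stop, most of their history has been spent on those bets. The belief eventually returns to $q^-$, and the cycle restarts.

## 5 Discussion

### 5.1 One Parameter or Two

By Theorem 1, lowering the larger of $\varphi$ and $\psi$ to the smaller costs no worst-case safety, and it weakly raises the evaluation of every action. An agent who wants a given guarantee with no superfluous caution should therefore set them equal. By (2), this agent applies robust control to the predictive distribution. This gives a learning-based argument for averaging the structured models before the robustness adjustment is made.

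### 5.2 Scope

The lower bounds use action-dependent data and put no bound on the number of actions. Theorems 1 to 3 concern myopic agents whose attitudes are monotone in the current misfit. They do not cover rules that track realized payoffs or remember earlier misfit. Theorem 3 identifies the cutoff exactly, but I do not determine $\varepsilon_1^*(\varphi,0)$ between its two bounds.

## A Appendix

Let $N_t(a)$ be the number of plays of $a$ up to $t$, $\alpha_t=N_t/t$, and $U(a)=\mathbb E_{p_a^*}[u(a,y)]$. Let $\bar u>0$ bound $\max u-\min u$. The value $\mathrm{CE}_\theta$ is monotone in $Z$, and is continuous and nonincreasing in $\theta\in[0,\infty]$. If $Z$ lies in an interval of length $\bar u$, Hoeffding's lemma gives, for $\eta>0$,
$$\mathrm{CE}_\eta\ge\mathrm{CE}_0-\eta\bar u^2/8,\qquad\text{and so}\qquad\mathrm{CE}_\theta\le\mathrm{CE}_{\theta\vee\eta}+\eta\bar u^2/8.\tag{3}$$
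A maxmin action always has value at least $s$, and hence so does the chosen action.

Define
$$L_T(q)=-\sum_{t\le T}\log\tilde q_{a_t}(y_t),\qquad f_t=\int\tilde q_{a_t}(y_t)\,\mathrm d\mu_{t-1}(q),$$
$$B_T=-\sum_{t\le T}\log f_t=-\log\int e^{-L_T(q)}\mathrm d\mu(q),$$
$$R_t=R\big(p_{a_t}^*\|q_{a_t}^{\mu_{t-1}}\big)=\mathbb E[-\log f_t\mid h_{t-1}],\qquad\Gamma_T=\sum_{t\le T}R_t.$$
By Assumption 1, $\log\tilde q_{a_t}(y_t)$, $\log f_t$, and $R_t$ are almost surely uniformly bounded. "The strong law" means the strong law for bounded martingale differences.

**Lemma 1.** *Under every policy, almost surely:*

1. *$\bar U_t-\sum_a\alpha_t(a)U(a)\to0$.*
2. *$\sup_{q\in Q}\big|L_t(q)-\sum_aN_t(a)R(p_a^*\|q_a)\big|=o(t)$.*
3. *Any two of $\mathrm{LLR}_t$, $\min_qL_t(q)$, $B_t$, and $\Gamma_t$ differ by $o(t)$.*
4. *$(x_t)$ is bounded and $x_{t+1}-x_t\to0$.*

**Proof.** The strong law gives part 1, part 2 for each fixed $q$, and $B_t-\Gamma_t=o(t)$.

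The set $Q$ is compact. If $q^n\to q$ in $Q$, every uniform limit point of $\tilde q_a^n$ is a continuous density of $q_a$, so it equals $\tilde q_a$ on $\operatorname{supp}p_a^*$. By Assumption 1, $q\mapsto\log\tilde q_a$ is therefore continuous in the supremum norm on that support. Given $\eta>0$, cover $Q$ by finitely many nonempty relatively open sets, on each of which all log densities vary by at most $\eta$. Each set has positive prior mass. Comparing with one model in each set proves part 2. It also gives
$$\min_qL_t(q)\le B_t\le\min_qL_t(q)+\eta t+O(1).$$

By compactness, there are finitely many vectors of densities $(\tilde p_a^j)_a$ such that each $p\in N(Q)$ satisfies $\tilde p_a\le\tilde p_a^j+\eta$ for some $j$ and all $a$. Each product $\prod_{i\le t}(\tilde p_{a_i}^j(y_i)+\eta)/(1+\eta)$ is a nonnegative martingale, so it is almost surely bounded. Since $p^*\in N(Q)$, the logarithm of the numerator of the likelihood ratio lies between $0$ and $\eta t+O(1)$. As $\eta$ is arbitrary, part 3 follows. Part 4 follows because $B_t$ has bounded increments. ∎

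**Lemma 2.** *Let $\theta:\mathbb R_+\to[0,\infty]$ be nondecreasing and $\eta>0$. Under every policy, almost surely,*
$$\limsup_T\frac1T\sum_{t\le T}\frac{R_t}{\theta(x_{t-1})\vee\eta}\le\int_0^\infty\frac{\mathrm dx}{\theta(x)\vee\eta}.$$

**Proof.** Fix $\delta>0$. By Lemma 1, for large $T$ we have $\mathrm{LLR}_{t-1}\ge\Gamma_t-\delta T$ for all $t\le T$. Hence $x_{t-1}\ge\mathrm{LLR}_{t-1}/T\ge(\Gamma_t/T-\delta)^+$. The function $F(z)=1/(\theta((z-\delta)^+)\vee\eta)$ is nonincreasing and $R_t\ge0$, so
$$\frac1T\sum_{t\le T}\frac{R_t}{\theta(x_{t-1})\vee\eta}\le\sum_{t\le T}\frac{\Gamma_t-\Gamma_{t-1}}T F\Big(\frac{\Gamma_t}T\Big)\le\int_0^\infty F(z)\,\mathrm dz\le\frac\delta\eta+\int_0^\infty\frac{\mathrm dx}{\theta(x)\vee\eta}.$$
Let $\delta\downarrow0$. ∎

The next two lemmas are the ingredients of the ladder. Given $g,\ell>0$, put $g_i=2^{-i}g$. Write $\langle w,p\rangle$ for the lottery that pays $-\ell$ with probability $p$ and $w$ otherwise.

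**Lemma 3.** *If $0<\theta_1\le\theta_i$ and*
$$r_i\ge\theta_i(\ell+g)+\log^+\frac{2^{i+1}}{\theta_1g},\tag{4}$$
*then $\mathrm{CE}_{\theta_i}\langle g_i,e^{-r_i}\rangle>g_{i+1}$.*

**Proof.** By (4), $e^{-r_i+\theta_i\ell}\le e^{-\theta_ig_i}\theta_ig_{i+1}$. So the lottery $Z$ satisfies $\mathbb E[e^{-\theta_iZ}]\le e^{-\theta_ig_i}(1+\theta_ig_{i+1})<e^{-\theta_ig_{i+1}}$, using $g_i=2g_{i+1}$. ∎

**Lemma 4.** *Let $z_0<\dots<z_m$, $0<r_1\le\dots\le r_m$, and $\tau=\sum_{i=1}^m(z_i-z_{i-1})/r_i$. Let $J\le\tau n$ and $Z_0\le z_0$. Suppose that for all $j<J$ and $i\ge1$, $Z_j\le z_i$ implies $Z_{j+1}-Z_j\le r_i/n$. Then $Z_j\le z_m$ for all $j\le J$.*

**Proof.** Let $F$ be continuous, with $F(z_0)=0$ and slope $1/r_i$ on $[z_{i-1},z_i]$, and extend it linearly at both ends. It is concave and strictly increasing, and $F(z_m)=\tau$. Suppose $Z_j\le z_m$, and let $i\ge1$ be the least index with $Z_j\le z_i$. Then $1/r_i$ is a supergradient of $F$ at $Z_j$, so $F(Z_{j+1})\le F(Z_j)+1/n$. By induction, $F(Z_j)\le j/n\le\tau$. ∎

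**Lemma 5.** *Fix a rule and numbers $0<z_0<\dots<z_m$ and $0<\theta_1\le\dots\le\theta_m$, with $\theta_i\ge\min\{\varphi(z_i),\psi(z_i)\}$. Suppose $\pi:=2g/\ell<\min\{1/4,z_0/2\}$. Define $r_i$ by equality in (4), and $\tau$ as in Lemma 4. There is an environment with payoffs in $[-\ell,g]$ and $s=0$ in which, under every optimal policy,*
$$\liminf_T\bar U_T\le2g-\frac{\ell\tau}{1+\tau}\quad\text{a.s.}$$

**Proof.** *Parameters.* Let $M>0$ bound $\varphi(z_0+r_m)$ and $\psi(z_0+r_m)$. Put $\rho_i=1/(1+e^{kr_i})$ and $w_i=\mathrm{CE}_M\langle g_i,\rho_i\rangle$. As $k\to\infty$, $\rho_i\to0$ and $w_i\to g_i$. By Lemma 3, we can fix $k\geq 2$ such that, for all $i$,
$$\rho_i\ell\le g,\qquad\rho_i\le1-e^{-r_i},\qquad\mathrm{CE}_{\theta_i}\langle w_i,e^{-r_i}\rangle>g_{i+1}.\tag{5}$$
Fix $\sigma\in(0,\pi)$ with $\mathrm{CE}_M\langle g,2\sigma\rangle>g_1$.

*Environment.* An outcome consists of a result, win or loss, and a signal in $\{-,0,+\}$. The two are independent under the truth and under every model. The signal's law does not depend on the action. The probabilities of $(-,+)$ are $(\sigma,\sigma)$ under the truth, $(\pi,\sigma)$ under the hypothesis *boom*, and $(\sigma,\pi)$ under the hypothesis *calm*.

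Action $0$ pays zero. Action $o$ pays $-\ell$ if the signal is $-$, and $g$ otherwise. Under these two actions the result is a fair coin, according to the truth and all models. Each *rung* $i\in\{1,\dots,m\}$ consists of $k+1$ bets, which pay $g_i$ for a win and $-\ell$ for a loss, and truly win with probability $\rho_i$:

- One is a *plain* bet, which every model says loses with probability $e^{-r_i}$.
- The other $k$ form the carousel of Example 1 with $r=r_i$.

A structured model specifies boom or calm, and one hypothesis for each carousel. The prior is the product of a fair coin and the carousel priors. The likelihood factors in the same way, so the posterior is a product too.

*Misfit.* Let $X_t$ be the sum, over all bets placed up to $t$, of the $r_i$ of their rungs. Relative to the truth, each signal has likelihood at least $1-\pi\ge e^{-2\pi}$. By (5), each result of the plain bet on rung $i$ has relative likelihood at least $e^{-r_i}$. With (C2), this gives $\min_qL_t(q)\le2\pi t+X_t$. Fix $\kappa\in(2\pi,z_0)$. By Lemma 1, almost surely for large $t$,
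$$x_t\le\kappa+X_t/t\le z_0+r_m.\tag{6}$$
In particular, both parameters of the criterion are then at most $M$. Let $S_t$ be the posterior log odds of boom against calm.

**Claim 1.** *Suppose (6) holds. If $S_t\le\log\sigma$, then $a_{t+1}=o$. If $S_t\ge0$ and $x_t\le z_i$ for some $i\ge1$, then $a_{t+1}$ is a bet on one of the rungs $1,\dots,i$.*

*Proof.* In the first case, the predictive probability of signal $-$ is at most $2\sigma$. By (2), the value of $o$ is at least $\mathrm{CE}_M\langle g,2\sigma\rangle>g_1$, and no other action ever pays more than $g_1$.

In the second case, the value of $o$ is at most $g-\frac\pi2(\ell+g)<0$. Action $0$ and the bets above rung $i$ are worth at most $g_{i+1}$. It thus suffices to find a bet on rung $i$ worth more than $g_{i+1}$. If $\varphi(x_t)\le\theta_i$, the plain bet is one, by Lemma 3. Otherwise $\psi(x_t)\le\theta_i$. By (C1), some carousel bet has robust value at least $w_i$ with posterior probability at least $1-e^{-r_i}$, and its robust value is always at least $-\ell$. By (5), it is worth more than $g_{i+1}$. □

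*Recurrent losses.* Under every policy, $S_t$ is a random walk with i.i.d., bounded, symmetric, nondegenerate steps. Choose $\delta\in(0,1/2)$ with $\kappa+2\delta r_m<z_0$. Let $E_n$ be the event that
$$S_t\le\log\sigma\ \text{ for }\delta n\le t\le(1-\delta)n,\qquad S_t\ge0\ \text{ for }n\le t\le(1+\tau)n.$$
Brownian motion has positive probability of being below $-1$ on $[\delta,1-\delta]$ and above $0$ on $[1,1+\tau]$. By Donsker's theorem, $\liminf_n\mathbb P(E_n)>0$, so infinitely many $E_n$ occur with positive probability. That event is invariant under finite permutations of the steps. By the Hewitt–Savage zero-one law, it has probability one.

Take a large $n$ for which $E_n$ occurs. Let $J=\lfloor\tau n\rfloor$ and $Z_j=\kappa+X_{n+j}/n$. By Claim 1, at most $2\delta n+2$ bets are placed up to $n$, so $Z_0\le z_0$. By (6), $x_{n+j}\le Z_j$. Claim 1 then verifies the hypothesis of Lemma 4, so $x_{n+j}\le z_m$ for all $j\le J$. By Claim 1 again, the agent bets in every period from $n+1$ to $n+J$. Every bet has $U\le2g-\ell$ by (5), and every action has $U\le g$. Lemma 1, applied at $T=n+J$, completes the proof. ∎

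**Proof of Theorem 1.** Let $\theta=\min\{\varphi,\psi\}$ and fix $\eta>0$. By monotonicity of $V$ in its two parameters, followed by (2), (3), and (1),
$$s\le v_{\theta(x_{t-1})}\big(a_t,q^{\mu_{t-1}}\big)\le U(a_t)+\frac{R_t}{\theta(x_{t-1})\vee\eta}+\frac{\eta\bar u^2}8.$$
Lemmas 1 and 2 give, almost surely,
$$s-\liminf_T\bar U_T\le\frac{\eta\bar u^2}8+\int_0^\infty\frac{\mathrm dx}{\theta(x)\vee\eta}.\tag{7}$$
Letting $\eta\downarrow0$ proves the upper bound.

For the lower bound, fix $0<z_0<\dots<z_m$ and $g,\eta>0$. Apply Lemma 5 with $\theta_i=\theta(z_i)+\eta$, and let $\ell\to\infty$. Then $\pi\to0$, $\tau\to0$, and $\ell/r_i\to1/\theta_i$. Therefore
$$\varepsilon^*(\varphi,\psi)\ge\sum_{i=1}^m\frac{z_i-z_{i-1}}{\theta(z_i)+\eta}-2g.$$
Since $\theta$ is monotone, the supremum of these sums is $\int_0^\infty\mathrm dx/(\theta(x)+\eta)$. Let $g\downarrow0$ and $\eta\downarrow0$, using monotone convergence. ∎

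**Proof of Theorem 2.** (1) The hypothesis is invariant to scaling, so take $c=1$. Apply Lemma 5 with $g<1/9$, $\ell=1-g$, $z_i=2^i$, and $\theta_i=\theta(2^i)+1$. There is a constant $C$, depending only on $g$, with $r_i\le\theta(2^i)+C2^i$. Thus
$$\frac{z_i-z_{i-1}}{r_i}\ge\frac14\min\Big\{\frac{2^i}{\theta(2^i)},\frac1C\Big\}\ge\frac14\min\Big\{\int_{2^i}^{2^{i+1}}\frac{\mathrm dx}{\theta(x)},\frac1C\Big\}.$$
The sum of these terms diverges, so $\tau\to\infty$ as $m\to\infty$. Adding $\ell$ to all payoffs puts them in $[0,1]$ without changing behavior or the shortfall. Hence $\varepsilon_1^*\ge1-3g$, and $g$ is arbitrary. The reverse inequality $\varepsilon_1^*\le1$ is immediate.

(2) Apply (7) with $\bar u=1$ and $\theta/c$ in place of $\theta$. For $c\le1$, the integrand is dominated by the integrable function $1/(\theta\vee\eta)$, and it tends to zero on $(0,\infty)$ as $c\downarrow0$. So $\limsup_{c\downarrow0}\varepsilon_1^*\le\eta/8$ for every $\eta>0$. ∎

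**Proof of Proposition 1.** Let $\beta=\min\{\varepsilon/\bar u,1/2\}/|A|$. Choose $\delta\in(0,\beta\varepsilon/4]$ with $(\varphi(2\delta)+\psi(2\delta))\bar u^2/8\le\varepsilon/2$. Suppose $\min_q\max_aR(p_a^*\|q_a)<\delta$. By Lemma 1, eventually $x_t\le2\delta$ and $B_t\le2\delta t$. By (3), $a_{t+1}$ is then an expected utility $\varepsilon/2$-best reply to $\mu_t$.

If $t$ is large and $\alpha_t(a)\ge\beta$, every $q$ with $R(p_a^*\|q_a)>\varepsilon$ has $L_t(q)\ge3\delta t$. These models have total posterior mass at most $e^{-\delta t}$. If also $a_{t+1}=a$, conditioning $\mu_t$ on the remaining models shows that $a$ is $\varepsilon$-self-confirming.

Hence an action that is not $\varepsilon$-self-confirming is eventually played only when its frequency is below $\beta$. The total frequency of such actions is asymptotically at most $|A|\beta<1$. So $G_\varepsilon(p^*)$ is well defined, and $\liminf_T\bar U_T\ge G_\varepsilon(p^*)-|A|\beta\bar u\ge G_\varepsilon(p^*)-\varepsilon$. ∎

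**Proof of Theorem 3.** *Lower bound.* Assume $\bar x>0$, and take $0<r<x<\bar x$ and $s\in(0,1-e^{-r})$. Use Example 1, with payoff $1$ for a win and $0$ for a loss. Add an action that pays $s$ for sure and about which every model is correct. By (C2) and Lemma 1, eventually $\varphi(x_t)\le\varphi(x)<\infty$.

At concern $\varphi(x)$, the robust value of bet $j$ under hypothesis $j$ tends to $1$ as $k\to\infty$, and all robust values are nonnegative. So for large $k$, (C1) implies that eventually some bet is always worth more than $s$. Then $\bar U_T\to\rho$. Let $k\to\infty$, $s\uparrow1-e^{-r}$, and $r\uparrow\bar x$.

*Upper bound.* Let $\lambda_t=\varphi(x_t)$, and define
$$W_t=\max_a\int v_{\lambda_t}(a,q)\,\mathrm d\mu_t(q)\ge s,\qquad H_t=\int v_{\lambda_{t-1}}(a_t,q)\,\mathrm d\mu_t(q).$$
Thus $W_{t-1}$ is the value of $a_t$ when it is chosen, and $H_t$ is its value in hindsight. With $d_t=(s-H_t)^+$,
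$$s-u(a_t,y_t)\le d_t+\big(H_t-u(a_t,y_t)\big).$$
The next two claims bound the two terms and so prove the theorem. Since every $q_a$ is equivalent to $p_a^*$, the value $v_\infty(a,q)$ does not depend on $q$.

**Claim 2.** *Almost surely, $\limsup_T\frac1T\sum_{t\le T}(H_t-u(a_t,y_t))\le\int_0^{\bar x}\mathrm dx/\varphi(x)$.*

*Proof.* Fix $\eta>0$ and a history $h_{t-1}$, and let $\theta=\lambda_{t-1}\vee\eta$. Define $H_t'$ as $H_t$ with $v_\theta$ in place of $v_{\lambda_{t-1}}$, and regard it as a function of $y_t$. By (3), $H_t\le H_t'+\eta/8$. If $\theta<\infty$, Jensen's inequality and Bayes' rule give
$$\mathbb E_{q_{a_t}^{\mu_{t-1}}}\Big[e^{\theta(H_t'-u(a_t,y))}\Big]\le\int e^{\theta v_\theta(a_t,q)}\,\mathbb E_{q_{a_t}}\big[e^{-\theta u(a_t,y)}\big]\,\mathrm d\mu_{t-1}(q)=1.$$
By (1), $\mathbb E[H_t'-u(a_t,y_t)\mid h_{t-1}]\le R_t/\theta$. This also holds if $\theta=\infty$, because then $H_t'\le u(a_t,y_t)$ almost surely. Apply the strong law and Lemma 2, and let $\eta\downarrow0$. □

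**Claim 3.** *Almost surely, $\limsup_T\frac1T\sum_{t\le T}d_t\le1-e^{-\bar x}$.*

*Proof.* Fix $\omega>1$. By Bayes' rule,
$$\mathbb E\big[f_t(\omega-H_t)\mid h_{t-1}\big]=\int\big(\omega-v_{\lambda_{t-1}}(a_t,q)\big)\,\mathbb E_{p_{a_t}^*}[\tilde q_{a_t}]\,\mathrm d\mu_{t-1}(q)=\omega-W_{t-1}.$$
Hence $\prod_{t\le T}f_t(\omega-H_t)/(\omega-W_{t-1})$ is a nonnegative martingale, and it is almost surely bounded. Since $\omega-W_t\in[\omega-1,\omega]$, taking logarithms and shifting the index in the denominator gives
$$\sum_{t\le T}\log\frac{\omega-H_t}{\omega-W_t}\le B_T+O(1).\tag{8}$$

By Dini's theorem, $\lambda\mapsto v_\lambda(a,\cdot)$ is continuous from $[0,\infty]$ to $C(Q)$. Continuity of $\varphi$ and part 4 of Lemma 1 then give $\sup_{a,q}|v_{\lambda_t}(a,q)-v_{\lambda_{t-1}}(a,q)|\to0$. Because $a_t$ is still available in the next period,
$$W_t\ge\max\{s,H_t\}-o(1).$$
Moreover, $d_t\le s$ implies
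$$\frac{\omega-H_t}{\omega-\max\{s,H_t\}}=1+\frac{d_t}{\omega-s}\ge\frac1{1-d_t/\omega}.$$
So (8) and Lemma 1 yield $-\frac1T\sum_{t\le T}\log(1-d_t/\omega)\le x_T+o(1)$. By Jensen's inequality,
$$\frac1T\sum_{t\le T}d_t\le\omega\big(1-e^{-x_T}\big)+o(1).$$

If $x_{T-1}>\bar x$, then $\lambda_{T-1}=\infty$, so $H_T=W_{T-1}\ge s$ and $d_T=0$. The sum of the $d_t$ therefore increases only at dates with $x_T\le\bar x+o(1)$. If there are finitely many such dates, its average tends to zero. Otherwise, its average has limit superior at most $\omega(1-e^{-\bar x})$. Let $\omega\downarrow1$. □ ∎

**Proof of Theorem 4.** Let $g=\varepsilon/3$ and $\ell=1-g$. I use payoffs in $[-\ell,g]$ and add $\ell$ at the end.

*Environment.* An outcome consists of a result, win or loss, and an independent payoff-irrelevant coin. Action $0$ pays zero. Action $b$ pays $g$ for a win, and rung $i\in\{1,\dots,m\}$ pays $g_i$ for a win. Both pay $-\ell$ for a loss. The loss probabilities are:

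| Action | $p^*$ | $q^-$ | $q^+$ |
|---|---|---|---|
| $0$ | $1/2$ | $1/2$ | $1/2$ |
| $b$ | $g/2$ | $g/2$ | $\pi$ |
| rung $i$ | $1-g$ | $1/2$ | $e^{-r_i}$ |

In particular,
$$U(b)>0,\qquad U(i)<g-\ell.\tag{9}$$
As $\lambda$ grows, $v_\lambda(b,q^-)$ decreases strictly from $g/2$ to $-\ell$. Let $\gamma/c$ be its zero. Choose $\pi\in(0,g/2)$ small enough for (b) below, and then $z_0>4\gamma$ large enough for (c). Fix $\bar R>\max\{2z_0/g,\log(1/\pi)\}$, and set
$$z_i=2^iz_0,\qquad\theta_i=2z_i/c,\qquad r_i=\bar R+2+\theta_i+\log^+\frac{2^{i+1}}{\theta_1g}.$$
Then, using Lemma 3 for (d) and stochastic dominance for (e):

- (a) $v_\lambda(b,q^-)>0$ for $c\lambda\le3\gamma/4$, and $v_\lambda(b,q^-)<0$ for $c\lambda\ge3\gamma/2$.
- (b) $v_\lambda(b,q^+)>g_1$ for $c\lambda\le4\gamma$.
- (c) $v_\lambda(b,q^\pm)<0$ for $c\lambda\ge z_0$.
- (d) $v_\lambda(i,q^+)>g_{i+1}$ for $c\lambda\le2z_i$.
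- (e) $v_\lambda(i,q^-)<\min\{0,v_\lambda(b,q^-)\}$ for every finite $\lambda$.

By (b) and (e), no rung is chosen when $c\lambda\le4\gamma$.

Since $(z_i-z_{i-1})/(r_i+1)\to c/4$, we can fix $m$ with $\tau:=\sum_{i\le m}(z_i-z_{i-1})/(r_i+1)\ge1/g$. Let
$$\beta=\frac{\gamma}{2(\bar R+3)},\qquad0<\eta<\min\Big\{\frac\gamma8,\ \frac\beta{4(1+\tau)},\ \frac12\Big\}.$$
The coin is truly fair. Choose its probabilities under the two models so that $R_a^\pm=R(p_a^*\|q_a^\pm)$ satisfy
$$\begin{gathered}R_0^-\in(0,\eta),\qquad R_i^-\in(r_i,r_i+\eta),\qquad R_a^+-R_a^-\in(0,\eta)\ \text{ for }a\ne b,\\ R_b^+\in(\bar R,\bar R+1),\qquad R_b^--R_b^+\in(1,2).\end{gathered}\tag{10}$$
This is possible because the coin can contribute any nonnegative relative entropy, while the result contributes $0$ for action $0$, less than $\bar R$ for $b$, and at most $r_i$ for rung $i$.

The rest of the proof uses only full support, (9), (10), and (a)–(e). All of these survive small perturbations of $(p^*,q^+,q^-)$. Indeed, (a)–(d) reduce by monotonicity to finitely many strict inequalities, and (e) follows from strict inequalities on loss probabilities. This gives the open set.

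*State variables.* Let $D_t=\min_\pm\sum_aN_t(a)R_a^\pm$, $\hat x_t=D_t/t$, and $S_t=\log(\mu_t(q^-)/\mu_t(q^+))$. Each increment of $D_t$ lies between $R_a^-$ and $R_a^+$, where $a$ is the action played. By Lemma 1, almost surely $x_t-\hat x_t\to0$ and
$$S_t=\sum_aN_t(a)(R_a^+-R_a^-)+o(t)\le\eta t-N_t(b)+o(t).\tag{11}$$
By the equality in (11), $S_t\to+\infty$ if $b$ is played finitely often.

**Claim 4.** *For any history-dependent concern, almost surely on the event that $c\lambda_t\ge3\gamma/2$ eventually, either $a_t=0$ eventually or $S_t\to-\infty$.*

*Proof.* By (a) and (e), there is $\bar S$ such that $0$ is the unique best reply when $S_t\ge\bar S$ and $c\lambda_t\ge3\gamma/2$. Fix integers $N$ and $J$. Let $E$ be the event that $c\lambda_t\ge3\gamma/2$ for all $t\ge N$ and $a_t\ne0$ infinitely often.

By (10), the two models differ at every action, so every action has an outcome that raises $S_t$. From $S_t\ge-J$, the process therefore reaches $[\bar S,\infty)$ in a bounded number of steps, with probability bounded away from zero. Under action $0$ it is a random walk with positive drift, which with positive probability never falls below its starting point. If both things happen, either $c\lambda$ falls below $3\gamma/2$ or $0$ is played forever.

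Thus there is $p>0$ such that $\mathbb P(E\mid h_t)\le1-p$ whenever $t\ge N$ and $S_t\ge-J$. By Lévy's zero-one law, $\mathbb P(E\mid h_t)\to1$ almost surely on $E$. So on $E$, eventually $S_t<-J$. Since $N$ and $J$ are arbitrary, the claim follows. □

*Proof of Part 2.* By (9), it suffices to show that rungs are played finitely often. By (10), $x_t$ is eventually bounded and bounded away from zero. Hence $\lambda_t\to0$ for a lenient type and $\lambda_t\to\infty$ for a demanding type.

If $c\lambda_t\le4\gamma$ eventually, rungs are eventually not chosen. If $\lambda_t\to\infty$, every action other than $0$ eventually has negative value. For a finite constant $\lambda>4\gamma/c$, Claim 4 leaves only the case $S_t\to-\infty$. Then $b$ is played infinitely often while the belief converges to $q^+$, so $v_\lambda(b,q^+)\ge v_\lambda(i,q^+)$ for all $i$. By (e), and since $q^-$ always has positive posterior probability, no rung is ever chosen.

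*Proof of Part 1.* Now $c\lambda_t=x_t$. All statements below hold almost surely and for large $t$. I use the following fact.

(∗) If $0<z\le\bar R$, and eventually $\hat x_t<z$ implies $a_{t+1}\ne0$, then $\liminf_t\hat x_t\ge z$.

Indeed, $D_t-zt$ then never falls when it is negative, and never falls by more than $z$ in one period, so it is bounded below.

**Step 1: $\liminf_t\hat x_t\ge\gamma/2$.** If $\hat x_t<\gamma/2$, then $b$ has positive value by (a) and (b). Apply (∗).

**Step 2: $\hat x_t\le2\gamma$ infinitely often.** Otherwise Claim 4 applies. Playing $0$ forever would give $\limsup_t\hat x_t\le2\eta$, contrary to Step 1. So $S_t\to-\infty$. By (d), rung $1$ then has positive value whenever $\hat x_t<2z_0$, and (∗) gives $\liminf_t\hat x_t\ge2z_0$. By (c), $b$ is played finitely often. But then $S_t\to+\infty$, a contradiction.

**Step 3: $\hat x_t\ge3\gamma$ infinitely often.** Otherwise only $0$ and $b$ are eventually played, so $\hat x_t\le2\eta+(\bar R+3)\alpha_t(b)+o(1)$. By Step 1, $\liminf_t\alpha_t(b)\ge\beta/2>\eta$, and (11) gives $S_t\to-\infty$. By (b), $b$ is then played forever. Hence $\liminf_t\hat x_t\ge\bar R>3\gamma$, a contradiction.

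**Step 4: $\liminf_t\alpha_t(0)\le g$.** By Steps 2 and 3, there are arbitrarily large $n'<n$ with $\hat x_{n'}\le2\gamma$, $\hat x_n\ge3\gamma$, and $\hat x_t<3\gamma$ for $n'\le t<n$. Only $0$ and $b$ are played in periods $n'+1,\dots,n$. Therefore
$$\gamma n\le D_n-D_{n'}\le2\eta n+(\bar R+3)N_n(b),$$
which gives $N_n(b)\ge\beta n$. By (11), $S_t\le-\beta n/2$ for all $n\le t\le(1+\tau)n$.

Let $J=\lfloor\tau n\rfloor$ and $Z_j=D_{n+j}/n\ge\hat x_{n+j}$. Then $Z_0=3\gamma+o(1)\le z_0$. If $j\le J$ and $Z_j\le z_i$ with $i\ge1$, then $x_{n+j}\le2z_i$. By (d) and the bound on $S_t$, rung $i$ is worth more than $g_{i+1}$. The chosen action is thus $b$ or a rung no higher than $i$, so $Z_{j+1}-Z_j\le(r_i+1)/n$. Lemma 4, with rates $r_i+1$, gives $Z_j\le z_m$ for all $j\le J$. Hence $0$ is not played in periods $n+1,\dots,n+J$, and $\liminf_t\alpha_t(0)\le1/(1+\tau)\le g$.

**Step 5: payoffs.** By (10), $\hat x_t\ge\bar R(1-\alpha_t(0))$. By (c), $b$ is chosen only when $\hat x_t\le2z_0$, and hence only when $\alpha_t(b)\le2z_0/\bar R<g$. So $\limsup_t\alpha_t(b)\le g$. By Step 4, the total frequency of the rungs then has limit superior at least $1-2g$. At the dates of Step 2, on the other hand, $\alpha_t(0)\ge1-2\gamma/\bar R\ge1-g$. The action frequency therefore diverges.

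After adding $\ell$ to all payoffs, action $0$ pays $s=1-g$ and every rung has $U<g$. By Lemma 1,
$$\liminf_T\bar U_T\le3g=\varepsilon,\qquad\limsup_T\bar U_T\ge(1-g)^2\ge1-\varepsilon.\qquad∎$$
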